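# Interactive Covert Communication over Rayleigh Block Fading: The Square Root Law Holds Only up to Logarithmic Coherence Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In covert communication, Alice sends a message to Bob while an adversary, Willie, tries to detect that anything is sent. Over $n$ uses of a Rayleigh fading channel with $M\to\infty$ blocks of length $B$, one-way signaling is known to carry order $\sqrt n$ covert bits for every $B$. This paper asks what changes if Bob may transmit too, over a noisy fading link that Willie also hears. We assume a shared secret key, no prior channel knowledge at any terminal, and fading at Willie that is independent of the fading between Alice and Bob. The covertness level is fixed, and the allowed decoding error probability vanishes but is at least $M^{-1/3}$. We prove that the square root law then holds if and only if $B=\mathcal O(\log n)$. If $B/\log n\to\infty$, the optimal throughput is asymptotic to an explicit constant times $\sqrt n\,\log(\min\{B,M\}/\log M)$. With reciprocal fading and error probability at most $1/\log M$, this expression is exact up to $\mathcal O(\sqrt n)$. The converse holds even with free noiseless feedback. When $B\to\infty$, restricting Willie to a power detector overstates the throughput by a factor of at least $2-o(1)$.

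## I. Introduction

A communication system is covert when an adversary, Willie, cannot tell whether the legitimate parties, Alice and Bob, are using it. On the additive white Gaussian noise (AWGN) channel, order $\sqrt n$ bits can be sent covertly and reliably in $n$ channel uses, and no more [1]. The constant in this square root law (SRL) is known for several channels and covertness criteria [2]–[4].

The SRL has also been found under fading. It was established for non-coherent fast Rayleigh fading in [5], and the constant was obtained in closed form in [6]. Quasi-static fading is treated in [7]. Ramtin, Goeckel, and Towsley [8] considered a growing number $M$ of fading blocks of length $B=n/M$. They asked whether the fading confuses Willie enough to improve the scaling, and found that the throughput is $\Theta(\sqrt n)$ however $M$ grows. Familiar ways around the SRL add a resource, such as a jammer [9], a secret transmission time [10], or channel state supplied to the transmitter [11]. Two-way covert communication has been studied on discrete memoryless channels, where cooperation improves the constants [12].

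Here we keep the channel of [8] and let Bob answer. Interaction offers a different use for fading: Alice and Bob can look for blocks in which their own link is strong. However, nobody tells them the channel. Every probe and every reply is noisy and is heard by Willie. Concentrating energy in a few good blocks is also conspicuous.

We show that interaction improves the scaling exactly when the blocks are longer than logarithmic. Define

$$m=\min\{B,M\},\qquad \Lambda=\frac12\log^+\frac{m}{\log M},\tag{1}$$

where $\log^+x=\max\{\log x,0\}$. Under the model of Section II, with reciprocal fading and error probability between $M^{-1/3}$ and $1/\log M$, the largest number of covert nats is

$$\rho s\sqrt n\,\Lambda+\mathcal O(\sqrt n).$$

Here $\rho$ is the ratio of Bob's signal-to-noise ratio to Willie's, and $s$ depends only on the covertness level. Without reciprocity, the leading term is the same whenever $\Lambda\to\infty$. The growth rate of $M$, which has no effect on the one-way scaling, therefore determines the interactive one. The leading term is largest when $B$ and $M$ are both about $\sqrt n$, where it equals $\frac14\rho s\sqrt n\log n$.

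The two arguments of the minimum in (1) have the following interpretation for $B\ge\log M$. Willie limits the total energy to about $s\sqrt n$, and forces almost all of it into blocks of energy $\mathcal O(\sqrt{B/\log M})$. Alice therefore needs order $\sqrt{M\log M}$ blocks, and the best such set has gains near $\frac12\log(M/\log M)$. In addition, finding a block of gain $G$ is worth the cost only if energy of order $e^G$ can be spent there. This limits $G$ to about $\frac12\log(B/\log M)$.

The closest work outside covert communication is that of Borade and Zheng [13] and Agarwal and Honig [14]. They showed that training and threshold feedback give a wideband rate gain that is logarithmic in the coherence time, and the idea of probing and then transmitting on strong blocks is theirs. Their models have no adversary, and their feedback does not pass through the noisy channel. We also borrow screening in stages from adaptive sensing [15], the use of extreme observations from sparse detection [16], and the passage to a low-energy event in the converse from [4]. Our contributions are a selection procedure in which all signaling is noisy and covert, its analysis against the optimal detector, and a matching converse for arbitrary adaptive protocols.

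Section II gives the model. Section III proves the lower and upper bounds. Section IV evaluates them and examines the power detector, and Section V concludes.

## II. Problem Definition and Framework

### A. System Overview

The $n=MB$ channel uses form $M=M(n)$ blocks of length $B=B(n)$. We assume only that $M\to\infty$. At time $i$, in block $j=\lceil i/B\rceil$, Alice sends $f_i\in\mathbb C$ and Bob sends $u_i\in\mathbb C$. Bob, Alice, and Willie receive, respectively,

$$V_i=\sqrt\rho\,h_jf_i+N_i^{(b)},\qquad U_i=\sqrt{\rho'}\,h_j'u_i+N_i^{(a)},\qquad Z_i=g_jf_i+g_j'u_i+N_i^{(w)}.$$

Each input is measured in units of the average signal-to-noise ratio it produces at Willie. Path losses and noise levels are thus absorbed into the constants $\rho,\rho'>0$. In the notation of [8], $\rho=\sigma_0^2d_{a,w}^\alpha/(\sigma_b^2d_{a,b}^\alpha)$, and setting $u_i\equiv0$ recovers that channel.

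All fading coefficients and noise samples are $\mathcal{CN}(0,1)$. In the *independent* case they are mutually independent. The *reciprocal* case is the same except that $h_j'=h_j$. No terminal is told any fading coefficient.

The message $W$ is uniform on a set $\mathcal W$. Alice and Bob share a secret key $S$ of unrestricted length, independent of the message and the channel. In a *protocol*, $f_i$ is a function of $(W,S,U^{i-1})$, $u_i$ is a function of $(S,V^{i-1})$, and Bob's estimate $\hat W$ is a function of $(S,V^n)$.

### B. Covert Rate Asymptotics and Objectives

Under $\mathrm H_1$ both parties run the protocol, and under $\mathrm H_0$ both are silent. In particular, both know whether a session is taking place. Willie knows the protocol but not the key. He tests the laws $\mathbb P_0$ and $\mathbb P_1$ of $Z^n$, with false alarm probability $\mathbb P_{FA}$ and missed detection probability $\mathbb P_{MD}$.

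Fix $\delta\in(0,1)$. A protocol is *covert* if every test has $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\delta$. With $\Phi$ the standard normal distribution function, define $s>0$ by

$$2\Phi(-s/2)=1-\delta.$$

Our objective is $K_n(\epsilon)$, the supremum of $\log|\mathcal W|$ over covert protocols with $\mathbb P(\hat W\ne W)\le\epsilon$.

Logarithms are natural. The letters $c$ and $C$ denote positive constants that depend only on $(\rho,\rho',\delta)$ and may change from line to line. Throughout, $n$ is sufficiently large.

## III. Main Results

After collecting some tools, we prove the lower bound and then the converse.

### A. Preliminaries

A *chip* is a random variable $\omega$ uniform on the four fourth roots of unity. If $z$ has real part $x$ and imaginary part $y$, then

$$\mathbb E\,e^{\operatorname{Re}(z\omega)}=\cosh\tfrac{x+y}2\,\cosh\tfrac{x-y}2\le e^{|z|^2/4}.\tag{2}$$

We use four published facts.

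- **(F1)** Hypercontractivity [17]. Let $\mathbf N$ be a standard Gaussian vector and $(T_rF)(\mathbf z)=\mathbb EF(r\mathbf z+\sqrt{1-r^2}\,\mathbf N)$. Then $\|T_{1/\sqrt3}F\|_4\le\|F\|_2$ under the law of $\mathbf N$.
- **(F2)** Berry–Esseen bounds [18, Ch. 3]. Let $X_j$ be independent and centered, with total variance $v$ and $\sum_j\mathbb E|X_j|^3=\kappa$. Up to absolute constants, the distance from $\sum_jX_j$ to $\mathcal N(0,v)$ is at most $\kappa/v^{3/2}$ in the Kolmogorov metric and $\kappa/v$ in the Wasserstein-1 metric.
- **(F3)** A sum of $B$ independent unit exponentials exceeds $B+\sqrt{2Bx}+x$ with probability at most $e^{-x}$ [19, Lemma 1].
- **(F4)** Probability densities satisfy $\int(\sqrt p-\sqrt q)^2\le\mathcal D(p\|q)$, where $\mathcal D$ is relative entropy [20, Sec. 2.4].

Pinsker's inequality would lose the constant $s$, so we use the following quantitative form of the usual log-likelihood expansion.

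**Lemma 1.** Consider testing between two laws under each of which there are $M$ i.i.d. observations. Let $1+\Delta$ be the likelihood ratio of one observation, and let $v=M\,\mathbb E_0\Delta^2$. If $\mathbb E_0\Delta^4\le C/M^2$, then the optimal test has

$$\mathbb P_{FA}+\mathbb P_{MD}=2\Phi(-\sqrt v/2)+\mathcal O(M^{-1/6}).$$

*Proof.* The optimal error sum is $\mathbb E_0\psi\big(\sum_j\log(1+\Delta_j)\big)$, where $\psi(x)=\min\{1,e^x\}$ is bounded and 1-Lipschitz. Except with probability $\mathcal O(1/M)$, all $|\Delta_j|\le\frac12$, and then

$$\Big|\sum_j\log(1+\Delta_j)-\sum_j\Delta_j+\frac v2\Big|\le\frac12\Big|\sum_j\Delta_j^2-v\Big|+\sum_j|\Delta_j|^3 .$$

The right side has mean $\mathcal O(M^{-1/2})$. The Wasserstein distance from $\sum_j\Delta_j$ to $\mathcal N(0,v)$ is at most $CM^{-1/2}/v$ by (F2), and trivially at most $2\sqrt v$. It is therefore $\mathcal O(M^{-1/6})$. Finally, the mean of $\psi$ under $\mathcal N(-v/2,v)$ is $2\Phi(-\sqrt v/2)$. ∎

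### B. Lower Bound

**Theorem 1 (Lower bound).** Under the model of Section II, for all large $n$ there is a covert protocol with error probability at most $M^{-1/3}$ such that $\log|\mathcal W|\ge c\sqrt n$ and

$$\log|\mathcal W|\ge\begin{cases}\rho s\sqrt n\,(\Lambda-C),&\text{reciprocal case},\\ \rho s\sqrt n\,\big(\Lambda-2\log(1+\Lambda)-C\big),&\text{independent case}.\end{cases}$$

The protocol uses a finite key, and Alice and Bob never transmit simultaneously.

*Proof.* Steps 1–3 construct a scheme with a target gain $G$ and a power level $\sigma\in[s/2,s]$. We assume $G_0\le G\le\log m$, where $G_0$ is a large constant. All estimates are uniform in $G$ and $\sigma$. All chips are independent and are taken from the key.

**Step 1: Selecting a strong block.** Consider one block and drop its index. The block begins with $J$ slots. Slot $k$ may carry a *pulse*, which is a constant multiple of fresh chips. The receiver correlates with these chips and normalizes. It obtains

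$$Y_k=\sqrt{\tau_k}\,h+N_k\ \text{ if the pulse is sent},\qquad Y_k=N_k\ \text{ otherwise},$$

with $h'$ in place of $h$ when Bob is the sender. The $N_k$ are i.i.d. $\mathcal{CN}(0,1)$ and are independent of the fading and the chips. We call $\tau_k$ the *strength* of the pulse. Its energy is $\tau_k/\rho$ or $\tau_k/\rho'$.

In the reciprocal case put $I=\lfloor G/4\rfloor$ and $Q=1$. In the independent case put $I=0$ and $Q=G^2$. Let $J=I+2$, and choose strengths and thresholds as follows.

| Slot | Strength $\tau_k$ | Threshold $\theta_k$ |
|---|---|---|
| $1\le k\le I$ | $4k/G$ | $k$ |
| $J-1$ | $G$ | $G^2$ |
| $J$ | $G^2$ | $2G$ |

The senders alternate, with Bob sending in slot $J$. Pulse 1 is always sent. For $k<J$, the receiver of slot $k$ sends pulse $k+1$ if and only if $|Y_k|^2\ge\theta_k$.

Let $A=\{|Y_{J-1}|^2\ge G^2\}$ be the event that Bob accepts the block. He records the phase estimate $a=Y_{J-1}/|Y_{J-1}|$ on $A$, and sets $a=0$ otherwise. Alice sends data on the event $D=\{|Y_J|^2\ge2G\}$. With $p=\mathbb P(D)$, we claim that

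$$ce^{-G}\le p\le Ce^{-G},\qquad \mathbb P(A)\le p\,(1+C/G),\tag{3}$$

$$\mathbb E[\operatorname{Re}(\bar ah)\mathbf 1_D]\ge p\sqrt G\,(1-C/G),\qquad \mathbb E[|h|^{2l}\mathbf 1_A]\le CG^lp\quad(l=1,2),\tag{4}$$

$$\tau_k\,\mathbb P(\text{pulse }k\text{ is sent})\le \frac{CQ}{Gk^2}\qquad(1\le k\le J).\tag{5}$$

*Proof of (3).* Put $Y=\sqrt G\,h+N_{J-1}$ and $F=\{|Y|^2\ge G^2\}$. Then $\mathbb P(F)=e^{-G^2/(1+G)}\le e^{1-G}$. Also

$$h=\frac{\sqrt G}{1+G}\,Y+\zeta,\tag{6}$$

where $\zeta\sim\mathcal{CN}(0,1/(1+G))$ is independent of $Y$.

Let $A^\circ\subset A$ be the event that pulse $J-1$ is sent and $F$ occurs. It contains the event that $|h|^2\ge G$, that $|N_k|^2\le k$ for all $k\le I$, and that $\operatorname{Re}(\bar hN_{J-1})\ge0$. Hence

$$e^{1-G}\ge\mathbb P(A^\circ)\ge \tfrac12e^{-G}\Big(1-\sum_{k\ge1}e^{-k}\Big)\ge \tfrac15e^{-G}.$$

The events $A\setminus A^\circ$ and $D\setminus A$ require noise alone to cross a threshold. Their probabilities are at most $e^{-G^2}$ and $e^{-2G}$, respectively.

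The event $A^\circ\setminus D$ requires both $F$ and $|Gh'+N_J|^2<2G$. Given $F$, the latter has probability at most $2/G$. In the independent case, this holds because $Gh'+N_J\sim\mathcal{CN}(0,1+G^2)$ is independent of $F$. In the reciprocal case, (6) shows that $|G\zeta+N_J|\ge G^{3/2}/2$ is necessary, and $G\zeta+N_J$ is centered, independent of $F$, and of variance at most $1+G$.

Thus $A$, $A^\circ$, and $D$ each contain $A^\circ\cap D$ and exceed it in probability by at most $Ce^{-G}/G$. This proves (3).

*Proof of (4).* On $A^\circ$ we have $a=Y/|Y|$. Moreover, $A\setminus A^\circ\subset\{|N_{J-1}|^2\ge G^2\}$, and the latter event is independent of $h$. By (6),

$$\mathbb E[\operatorname{Re}(\bar ah)\mathbf 1_D]\ge\frac{G^{3/2}}{1+G}\,\mathbb P(A^\circ\cap D)-\mathbb E|\zeta|\,\mathbb P(F)-e^{-G^2},$$

which gives the first bound. The second follows from (3), from $|h|^2\le G+(|h|^2-G)^+$, and from $\mathbb E[((|h|^2-G)^+)^l]=l!\,e^{-G}$.

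*Proof of (5).* The claim is immediate for $k=1$. For $k=J$, the left side is $G^2\mathbb P(A)\le CG^{-3}$, which suffices because $J\le G$. The other values of $k$ occur only in the reciprocal case. There, for $k\le I$ we have $\tau_k\le1$, so

$$\mathbb P(|Y_k|^2\ge k)\le e^{-k}+e^{-k/(1+\tau_k)}\le2e^{-k/2}.$$

The left side of (5) is therefore at most $8ke^{-(k-1)/2}/G$ for $2\le k\le I$, and at most $2Ge^{-I/2}\le CG^{-3}$ for $k=J-1$.

**Step 2: The code.** Give slot $k$ the length $B_k=\lceil B/(Gk^2)\rceil$. Since $B\ge e^G$, the slots occupy at most $3B/G$ symbols. The remaining $B'\ge B(1-3/G)$ symbols are for data.

The key marks each block as *eligible*, independently, with probability $q=\sqrt{m/M}/Q$. Step 1 is run in the eligible blocks. In the other blocks nobody transmits, $a_j=0$, and $D_j$ does not occur.

For each message $w$ and block $j$, let $\mathbf x_j(w)$ be a vector of $B'$ chips. On $D_j$, Alice sends $\sqrt{\mathcal E/B'}\,\mathbf x_j(W)$. The data energy $\mathcal E$ is defined by $qp\,\mathcal E/B'=\sigma/\sqrt n$. By (3),

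$$c\,Qe^G\sqrt{B/m}\le\mathcal E\le C\,Qe^G\sqrt{B/m}.\tag{7}$$

Let $r_i$ be the power transmitted at position $i$ of a block, by either party. By (5) and the definition of $\mathcal E$,

$$\mathbb Er_i\le \frac{CqQ}{B}\le\frac C{\sqrt n}\ \text{ in the slots},\qquad \mathbb Er_i=\frac\sigma{\sqrt n}\ \text{ at data positions}.\tag{8}$$

The mean number $\bar M=Mqp$ of data blocks satisfies $\bar M\mathcal E=\sigma\sqrt n\,B'/B$.

**Step 3: Reliability.** We show that if $G^2\mathcal E\le B$, then one can achieve

$$\log|\mathcal W|\ge\rho\sigma\sqrt n\,(G-C),\qquad \mathbb P(\hat W\ne W)\le CG^2\mathcal E/\sqrt n.\tag{9}$$

Let $\mathbf V_j$ be Bob's observations at the data positions of block $j$. Define

$$\Gamma(w)=\frac1{\sqrt{B'}}\sum_j\operatorname{Re}\big(\bar a_j\,\mathbf x_j(w)^\dagger\mathbf V_j\big),\qquad \Psi=\frac1{B'}\sum_j|a_j|^2\|\mathbf V_j\|^2 .$$

Bob chooses the message that maximizes $\Gamma$.

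Both $\Gamma(W)$ and $\Psi$ are sums of i.i.d. terms. By (3) and (4), $\Gamma(W)$ has mean at least $\bar M\sqrt{\rho\mathcal EG}\,(1-C/G)$ and variance at most $C\bar M\mathcal EG$. Likewise,

$$\mathbb E\Psi\le\bar M\Big(1+\frac CG+\frac{CG\mathcal E}B\Big)\le\bar M\Big(1+\frac CG\Big),\qquad \operatorname{Var}\Psi\le C\bar M\Big(1+\frac{G^2\mathcal E^2}{B^2}\Big)\le C\bar M.$$

By Chebyshev's inequality, except with probability $CG^2/\bar M\le CG^2\mathcal E/\sqrt n$,

$$\Gamma(W)\ge t:=\bar M\sqrt{\rho\mathcal EG}\,(1-C/G)\qquad\text{and}\qquad\Psi\le\bar M(1+C/G).$$

For $w\ne W$, the chips $\mathbf x_j(w)$ are independent of all the $(a_j,\mathbf V_j)$. Given the latter, (2) and a Chernoff bound show that $\Gamma(w)\ge t$ has probability at most $e^{-t^2/\Psi}$. When $\Psi$ obeys the bound above, $t^2/\Psi\ge\rho\sigma\sqrt n\,(G-C)$. Choose $\log|\mathcal W|$ smaller than this last quantity by $\sqrt n$, up to rounding. A union bound then gives (9).

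**Step 4: Covertness.** Suppose $\Lambda\ge\Lambda_0$, where the large constant $\Lambda_0$ is chosen last. Set $G=\Lambda-C_1$ in the reciprocal case and $G=\Lambda-2\log\Lambda-C_1$ in the independent case. In both cases $Qe^G\le e^{\Lambda-C_1}$.

Each pulse has energy at most $CG^2$, each slot has length at least $B/G^3$, and $\mathcal E\ge ce^G$. Using (7), we obtain for every realization

$$\sum_{i=1}^Br_i^2\le\frac{\mathcal E^2}{B'}+\frac{CG^8}B\le\frac{C\mathcal E^2}B\le\frac{Ce^{-2C_1}}{\log M}\le\frac1{18\log M},\tag{10}$$

where the last inequality fixes $C_1$.

Under $\mathrm H_1$, Willie's blocks are i.i.d. copies of $\boldsymbol\mu+\mathbf N$, where $\mathbf N$ is his noise and $\mu_i=\omega_i\nu_i$. Here $\nu_i$ is $g\sqrt{r_i}$ or $g'\sqrt{r_i}$, according to which party owns position $i$. The chips $(\omega_i)$, the powers $(r_i)$, and the pair $(g,g')$ are mutually independent.

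Let $\gamma=\max\{|g|^2,|g'|^2\}$, so that $\mathbb P(\gamma>x)\le2e^{-x}$. For the analysis, replace $\boldsymbol\nu$ and $\boldsymbol\mu$ by zero whenever $\gamma>2\log M$. This changes $\mathbb P_1$ by at most $2/M$ in total variation.

For $1\le\lambda\le\sqrt3$, define

$$\ell_\lambda(\mathbf z)=\mathbb E_{\boldsymbol\mu}\exp\big(2\lambda\operatorname{Re}(\boldsymbol\mu^\dagger\mathbf z)-\lambda^2\|\boldsymbol\mu\|^2\big).$$

Then $\ell_1$ is the likelihood ratio of one block. Let tildes denote an independent copy. Gaussian integration followed by (2) gives

$$\mathbb E_0\ell_\lambda^2=\mathbb E\,e^{2\lambda^2\operatorname{Re}(\boldsymbol\mu^\dagger\tilde{\boldsymbol\mu})}\le\mathbb E\,e^{\lambda^4X},\qquad X=\sum_i|\nu_i|^2|\tilde\nu_i|^2 .$$

Put $X_0=\sum_ir_i\tilde r_i$. Then $X\le\gamma\tilde\gamma X_0$, and $X_0\le1/(18\log M)$ by (10). By (8),

$$\mathbb EX\le\mathbb EX_0=\sum_i(\mathbb Er_i)^2\le\frac{\sigma^2+C/G}M .$$

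If $X\neq0$, then $\gamma,\tilde\gamma\le2\log M$, so $\gamma\tilde\gamma\le(\gamma+\tilde\gamma)\log M$. Hence $\lambda^4X\le(\gamma+\tilde\gamma)/2$ always. Since $e^x\le1+x+x^2e^x/2$ for $x\ge0$, and $G\le\log M$,

$$\mathbb E_0(\ell_\lambda-1)^2\le\lambda^4\,\mathbb EX_0+\frac{C\,\mathbb EX_0}{\log M}\big(\mathbb E[\gamma^2e^{\gamma/2}]\big)^2\le\frac{\lambda^4\sigma^2+C/G}M.\tag{11}$$

Another Gaussian integration shows that $T_{1/\sqrt3}\,\ell_{\sqrt3}=\ell_1$. Thus (F1), together with (11) at $\lambda=\sqrt3$, gives $\mathbb E_0(\ell_1-1)^4\le C/M^2$. Lemma 1 now applies with $v\le\sigma^2+C/G$. Since $M^{-1/6}\le C/G$, every test satisfies

$$\mathbb P_{FA}+\mathbb P_{MD}\ge2\Phi(-\sigma/2)-C/G\ge1-\delta+c(s-\sigma)-C/G .$$

The scheme is therefore covert for $\sigma=s-C_2/G$, with $C_2$ a large constant. Choose $\Lambda_0$ so that $G\ge G_0$ and $\sigma\ge s/2$.

By (10), $\mathcal E\le\sqrt B$. Since $G_0\le G\le\log B$, we have $G^2\mathcal E\le B$, and (9) applies. It gives $\log|\mathcal W|\ge\rho s\sqrt n\,(G-C)$, with error probability at most $C(\log M)^2/\sqrt M\le M^{-1/3}$. After enlarging $\Lambda_0$ if necessary, this proves the theorem for $\Lambda\ge\Lambda_0$.

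**Step 5: Short blocks.** If $\Lambda<\Lambda_0$, then $B\le M$ for large $n$, and it suffices to send $c\sqrt n$ nats. We use on-off signaling, as in [5], with Bob silent.

Each block $\mathbf x$ of each codeword is independently nonzero with probability $q=\delta\sqrt{B/M}$. A nonzero block is a chip vector scaled to energy $\mathcal E=\frac12\min\{1,1/\rho\}$. For $b\in\{1,\rho\}$, let $\ell_{\mathbf x}$ be the likelihood ratio of $\mathcal{CN}(0,\mathbf I+b\,\mathbf x\mathbf x^\dagger)$ against noise. Since $b|\mathbf x^\dagger\tilde{\mathbf x}|\le\frac12$,

$$\mathbb E_0[\ell_{\mathbf x}\ell_{\tilde{\mathbf x}}]=\frac1{1-b^2|\mathbf x^\dagger\tilde{\mathbf x}|^2}\le1+2b^2|\mathbf x^\dagger\tilde{\mathbf x}|^2 .$$

Also $\mathbb E|\mathbf x^\dagger\tilde{\mathbf x}|^2=q^2\mathcal E^2/B$. At either receiver, the likelihood ratio of the whole output, averaged over the key, therefore has second moment at most $e^{\delta^2/2}$ under noise. Willie's total variation distance is at most $\frac12(e^{\delta^2/2}-1)^{1/2}\le\delta$, so the scheme is covert.

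Bob maximizes the score $\sum_j\log\ell_{\mathbf x_j(w)}(\mathbf V_j)$, with $b=\rho$ and with $\mathbf V_j$ now his whole $j$th block. The true score has variance $\mathcal O(\sqrt n)$ and mean

$$2t:=\delta\sqrt n\,\big(\rho\mathcal E-\log(1+\rho\mathcal E)\big).$$

It thus exceeds $t$ except with probability $\mathcal O(n^{-1/2})$. If Bob received only noise, a wrong score would reach $t$ with probability at most $e^{-t}$, by Markov's inequality. By Cauchy–Schwarz, the probability under his actual output law is at most $e^{\delta^2/4-t/2}$. Taking $|\mathcal W|=\lceil e^{t/4}\rceil$ completes the proof. ∎

### C. Converse (Upper Bound)

The main difficulty is that a general protocol need not separate probing from data. The next lemma bounds what any adaptive strategy can gain within one block.

**Lemma 2.** Consider one block, in either fading case. Suppose that $(f_i,u_i)$ are arbitrary functions of the earlier outputs $(U^{i-1},V^{i-1})$ of that block. Let $E=\sum_i(|f_i|^2+|u_i|^2)$ and $\beta=\max\{\rho,\rho'\}$. Then, for every $L\ge1$,

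$$\mathbb E\big[|h|^2\min\{E,L\}\big]\le\log\!\big(8(1+2\sqrt\beta)^2L\big)\;\mathbb E\big[\min\{E,L\}\big].$$

*Proof.* In the independent case, condition on $h'$. Modify the strategy so that both parties fall silent just before the first symbol that would take the cumulative energy above $L$. The variable $\tilde E=\min\{E,L\}$ is a function of the outputs of the modified system: it equals $L$ if the cutoff occurs, and equals the energy spent otherwise. In both cases the energy spent is at most $\tilde E$.

Let $p_z$ be the density of these outputs given $h=z$, and let $\varphi(z)=\int\tilde E\,p_z$. The chain rule and $\mathcal D(\mathcal{CN}(x,1)\|\mathcal{CN}(x',1))=|x-x'|^2$ give

$$\mathcal D(p_y\|p_z)\le\beta\,|z-y|^2\varphi(y).$$

By the triangle inequality in $L^2$ and (F4),

$$\sqrt{\varphi(z)}\le\sqrt{\varphi(y)}+\sqrt L\,\big\|\sqrt{p_z}-\sqrt{p_y}\big\|_2\le\sqrt{\varphi(y)}\,\big(1+\sqrt{\beta L}\,|z-y|\big).$$

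Put $\varphi_0=\inf_{|y|\le1}\varphi(y)$ and $L'=(1+2\sqrt\beta)^2L$. It follows that $\varphi(z)\le L'|z|^2\varphi_0$ for $|z|\ge1$.

Let $G=\log(8L')$, which exceeds 2. The region $1<|h|^2\le G$ contributes a nonpositive amount to $\mathbb E[(|h|^2-G)\varphi(h)]$. Since $\mathbb E[(|h|^2-G)^+|h|^2]=(G+2)e^{-G}$, the other two regions give

$$\mathbb E\big[(|h|^2-G)\varphi(h)\big]\le\varphi_0\Big(\frac{G+2}8-(G-1)(1-e^{-1})\Big)\le0 .\qquad∎$$

**Theorem 2 (Upper bound).** Under the model of Section II, in either fading case, let $\epsilon_n\to0$. For all large $n$,

$$K_n(\epsilon_n)\le\rho s\sqrt n\,\big(\Lambda+C(1+\epsilon_n\Lambda)\big).$$

The bound remains valid if Alice learns $V^{i-1}$ before time $i$ through a noiseless link hidden from Willie. If $B\ge M$, it also remains valid when Alice and Bob know all $h_j$ and $h_j'$ in advance. Willie does not need to know $\mathbb P_1$.

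*Proof.* Fix a covert protocol with error probability at most $\epsilon_n$, and allow the noiseless feedback. Let $E_j$ be the energy sent by the two parties together in block $j$. Define

$$L=32\big(1+\sqrt{B/\log M}\big),\qquad P=\sum_jE_j,\qquad H=\sum_j(E_j-L)^+ .$$

Note that $L\le64\sqrt B$. For a parameter $\eta\in[1/\log M,1]$, let

$$\mathcal A=\big\{P\le(s+2\eta)\sqrt n,\ \ H\le\sqrt n\,M^{-1/8}\big\}.$$

We call a probability *negligible* if it is $\mathcal O(M^{-1/16})$, uniformly in the protocol and in $\eta$.

**Step 1: Covertness bounds $\mathbb P(\mathcal A)$ from below.** Let $\mathbf Z_j$ be Willie's $j$th block. Put

$$T=\frac{\|Z^n\|^2-n}{\sqrt n},\qquad t_0=2\sqrt{B\log M}+2\log M=\frac{L\log M}{16}.$$

Willie declares $\mathrm H_1$ if $T>s/2$ or if $\max_j\|\mathbf Z_j\|^2>B+t_0$. This test does not depend on the protocol. By (F2) and (F3), $\mathbb P_{FA}\le\Phi(-s/2)+CM^{-1/2}$.

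Under $\mathrm H_1$, the transmitted waveforms are independent of Willie's fading and noise. Condition on these waveforms. The $\mathbf Z_j$ are then independent, with laws $\mathcal{CN}(0,\mathbf I+\mathbf f_j\mathbf f_j^\dagger+\mathbf u_j\mathbf u_j^\dagger)$. The largest eigenvalue of this covariance is at least $1+E_j/2$. Hence $\|\mathbf Z_j\|^2$ stochastically dominates

$$\sum_{i=1}^B\xi_i+\frac{E_j}2\,\xi_1,\tag{12}$$

where the $\xi_i$ are independent unit exponentials. Outside $\mathcal A$, one of three cases occurs.

*(a) Some $E_j$ exceeds $\sqrt B\,M^{1/8}$.* Let $y=\sqrt B\,M^{1/16}$. For (12) to be at most $B+t_0$, either $\sum_i\xi_i\le B-y$ or $\xi_1\le2(t_0+y)/E_j$. The miss probability is at most $B/y^2+2(t_0+y)/E_j$, which is negligible.

*(b) Case (a) fails and $H>\sqrt n\,M^{-1/8}=\sqrt B\,M^{3/8}$.* Then more than $M^{1/4}$ blocks have $E_j>L$. Conditioning on $\xi_1>2t_0/L$ makes $\sum_i\xi_i$ stochastically larger. Each of these blocks therefore crosses the threshold with probability at least

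$$e^{-2t_0/L}\;\mathbb P\Big(\sum_i\xi_i\ge B\Big)\ge cM^{-1/8}.$$

The miss probability is at most $\exp(-cM^{1/8})$, which is negligible.

*(c) $H\le\sqrt n\,M^{-1/8}$ and $P>(s+2\eta)\sqrt n$.* Write $Z^n=\boldsymbol\mu+\mathbf N$ as signal plus noise. Then $T=T_0+T_1$, where

$$T_0=\frac{\|\mathbf N\|^2-n}{\sqrt n},\qquad T_1=\frac{\|\boldsymbol\mu\|^2+2\operatorname{Re}(\boldsymbol\mu^\dagger\mathbf N)}{\sqrt n}.\tag{13}$$

The mean of $T_1$ is $P/\sqrt n$. Since every $E_j\le L+H$, its variance is at most

$$\frac{\sum_jE_j^2+2P}n\le CM^{-1/8}\frac P{\sqrt n}.$$

By Chebyshev's inequality, $T_1<s+\eta$ has probability at most $CM^{-1/8}/\eta^2$, which is negligible. By (F2) applied to $T_0$, the miss probability is at most $\Phi(-s/2-\eta)$ plus a negligible term.

Averaging over the waveforms and using covertness, we find

$$2\Phi(-s/2)\le\Phi(-s/2)+\mathbb P(\mathcal A)+\Phi(-s/2-\eta)+CM^{-1/16}.$$

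Consequently,

$$\mathbb P(\mathcal A)\ge c\eta-CM^{-1/16}.\tag{14}$$

**Step 2: Bob's received energy on $\mathcal A$.** Let $\tilde E_j=\min\{E_j,L\}$. We show that for some $G\in[0,\Lambda+C]$, the inequality

$$\sum_j(|h_j|^2-G)\tilde E_j\le C\sqrt n\tag{15}$$

holds on $\mathcal A$, apart from an event of negligible probability.

Suppose first that $B\ge M$, and take $G=\Lambda$. The left side of (15) is at most $L\sum_j(|h_j|^2-\Lambda)^+$. This last sum has mean $Me^{-\Lambda}=\sqrt{M\log M}$ and variance at most twice its mean. Since $L\le64\sqrt{B/\log M}$, Chebyshev's inequality gives (15). This argument does not depend on what the parties know about the $h_j$ and $h_j'$.

Suppose next that $B<M$. Then $L\le64e^\Lambda$, so $G=\log(8(1+2\sqrt\beta)^2L)$ is at most $\Lambda+C$. Let $\mathcal F_j$ be generated by $W$, $S$, and the fading and noise of the legitimate links in blocks $1,\dots,j$. Define

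$$\chi_j=\mathbf 1\Big\{\sum_{k<j}E_k\le(s+2)\sqrt n\Big\},\qquad X_j=\chi_j\,(|h_j|^2-G)\tilde E_j .$$

The indicator $\chi_j$ is $\mathcal F_{j-1}$-measurable, and Lemma 2 gives $\mathbb E[X_j\mid\mathcal F_{j-1}]\le0$. Moreover, $\sum_j\chi_j\tilde E_j\le(s+2)\sqrt n+L$ always. Hence

$$\sum_j\mathbb EX_j^2\le CL\sqrt n\;\mathbb E\max_j(|h_j|^2-G)^2\le Cn\,\frac{(\log M)^2}{\sqrt M}.$$

Apply Chebyshev's inequality to the martingale $\sum_j(X_j-\mathbb E[X_j\mid\mathcal F_{j-1}])$. It shows that $\sum_jX_j>\sqrt n$ has negligible probability. On $\mathcal A$ all $\chi_j$ equal 1, so (15) follows.

Let $R=\rho\sum_j|h_j|^2\|\mathbf f_j\|^2$ be the signal energy that Bob receives. Then

$$R/\rho\le GP+\sum_j(|h_j|^2-G)\tilde E_j+H\max_j|h_j|^2 .$$

The maximum exceeds $2\log M$ with probability at most $1/M$. Therefore $\mathbb P(\mathcal A\cap\{R>R_0\})$ is negligible, where

$$R_0=\rho\sqrt n\,\big((s+2\eta)\Lambda+C\big).$$

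**Step 3: From energy to message size.** Since $\mathbb P(\mathcal A)$ may be small, we use a change of measure in the style of [21]. Let $\mathbb Q$ be the law of the message, key, legitimate fading, and outputs $(U^n,V^n)$ when the protocol is run with $V_i=N_i^{(b)}$. Under $\mathbb Q$, the key, the fading, and $V^n$ are jointly independent of $W$. Thus $\mathbb Q(\hat W=W)=1/|\mathcal W|$.

Under the true law,

$$\log\frac{d\mathbb P}{d\mathbb Q}=R+\Xi,\qquad \Xi=2\sqrt\rho\sum_i\operatorname{Re}\big(\overline{h_{\lceil i/B\rceil}f_i}\,N_i^{(b)}\big).$$

Each $N_i^{(b)}$ is independent of the fading and of all that precedes it, including $f_i$. Hence $\mathbb E\,e^{\lambda\Xi-\lambda^2R}=1$ for all real $\lambda$. Taking $\lambda=\sqrt n/(2R_0)$ gives

$$\mathbb P(R\le R_0,\ \Xi>\sqrt n)\le e^{-n/(4R_0)}.$$

This is negligible, because $R_0\le C\sqrt n\log M$. In addition,

$$\mathbb P(\hat W=W,\ R+\Xi\le R_0+\sqrt n)\le e^{R_0+\sqrt n}/|\mathcal W| .$$

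Combining these bounds with (14) and Step 2 yields

$$c\eta\le\epsilon_n+CM^{-1/16}+e^{R_0+\sqrt n}/|\mathcal W| .$$

Take $\eta=C_3(\epsilon_n+1/\log M)$ with $C_3$ a large constant, so that $\eta\in[1/\log M,1]$ for large $n$. The last term on the right must then be at least $1/\log M$. Thus $\log|\mathcal W|\le R_0+\sqrt n+\log\log M$. Since $\Lambda\le\log M$, this is the claimed bound. ∎

**Corollary 1.** Under the model of Section II, let $\epsilon_n\to0$ with $\epsilon_n\ge M^{-1/3}$.

1. In either fading case, $K_n(\epsilon_n)=\Theta(\sqrt n)$ if and only if $B=\mathcal O(\log n)$.
2. In either fading case, if $B/\log n\to\infty$, then
$$K_n(\epsilon_n)\sim\rho\,\Phi^{-1}\!\Big(\frac{1+\delta}2\Big)\sqrt n\,\log\frac{\min\{B,M\}}{\log M}.$$
3. In the reciprocal case, if also $\epsilon_n\le1/\log M$, then $K_n(\epsilon_n)=\rho s\sqrt n\,\Lambda+\mathcal O(\sqrt n)$.

*Proof.* Since $M/\log M\to\infty$, the sequence $\Lambda$ is bounded if and only if $B=\mathcal O(\log M)$. Because $\log n=\log M+\log B$, this is equivalent to $B=\mathcal O(\log n)$. If $B/\log n\to\infty$, then $\Lambda\to\infty$. All three statements now follow from Theorems 1 and 2 and from $s/2=\Phi^{-1}((1+\delta)/2)$. ∎

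## IV. Evaluation

We now compare the optimal detector with the power detector and evaluate the bounds for several block lengths. The comparison is analytical and uses no simulation.

A *power detector* declares $\mathrm H_1$ when $\|Z^n\|^2$ exceeds a threshold. In [8] it is shown to be suboptimal in an example, although it suffices for the one-way scaling law. With interaction, it can give the wrong scaling.

**Theorem 3 (Power detector).** Under the model of Section II, in either fading case, suppose that $B\to\infty$. There are protocols with vanishing error probability and

$$\log|\mathcal W|\ge(1-o(1))\,\rho s\sqrt n\,\log m$$

against which every power detector has $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\delta$ for all large $n$.

*Proof.* Use Steps 1–3 of the proof of Theorem 1 with a fixed $\sigma\in[s/2,s)$ and $G=\log m-5\log\log m$. By (7),

$$G^2\mathcal E\le C\sqrt{Bm}/\log m .$$

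Since $\sqrt{Bm}\le\min\{B,\sqrt n\}$, (9) applies and the error probability is $\mathcal O(1/\log m)$.

Decompose Willie's statistic as in (13), now without conditioning. By (8), the pulses contribute a term of mean $\mathcal O(1/G)$ to $\|\boldsymbol\mu\|^2/\sqrt n$. The data contribute $\mathcal E\sum_j\mathbf 1_{D_j}|g_j|^2/\sqrt n$, which has mean at most $\sigma$ and variance at most $C\mathcal E/\sqrt n\to0$. The cross term in $T_1$ is centered, with variance $\mathcal O(n^{-1/2})$. Thus $(T_1-\sigma)^+\to0$ in probability.

By (F2), uniformly over thresholds $t$ applied to $T$,

$$\mathbb P_{FA}+\mathbb P_{MD}\ge1-\Phi(t)+\Phi(t-\sigma)-o(1)\ge2\Phi(-\sigma/2)-o(1).$$

This exceeds $1-\delta$ for large $n$. Letting $\sigma$ increase to $s$ sufficiently slowly completes the proof. ∎

Since $\Lambda\le\frac12\log m$, Theorems 2 and 3 show that the power detector overstates the throughput by a factor of at least $2-o(1)$ whenever $B\to\infty$. The table gives the leading terms in units of $\rho s\sqrt n$. The middle column assumes $\epsilon_n$ as in Corollary 1.

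| Block length | Optimum against the optimal detector | Achievable against power detectors |
|---|---|---|
| $B\to\infty$, $B=\mathcal O(\log n)$ | $\Theta(1)$ | $\log B$ |
| $B\sim(\log n)^b$, $b>1$ | $\frac{b-1}2\log\log n$ | $b\log\log n$ |
| $B\sim n^b$, $0<b<1$ | $\frac12\min\{b,1-b\}\log n$ | $\min\{b,1-b\}\log n$ |
| $B\ge M$ | $\frac12\log M$ | $\log M$ |

In the first row, the SRL holds against the optimal detector but fails against the power detector. The proof of Theorem 2 shows that Willie needs only one additional statistic, the largest block energy, to enforce the middle column.

## V. Conclusion

We determined the scaling of covert communication over Rayleigh block fading when the receiver may also transmit, the parties share a key, and Willie's fading is independent of theirs. For vanishing error probabilities of at least $M^{-1/3}$, the SRL holds exactly when the coherence time is $\mathcal O(\log n)$. When $B/\log n\to\infty$, interaction multiplies the throughput by a factor of order $\log(\min\{B,M\}/\log M)$. A noisy reverse link that must itself stay hidden then achieves the same leading term as ideal feedback.

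Two refinements remain open. Without reciprocity, our bounds leave a lower-order gap of order $\sqrt n\log\Lambda$ for large $\Lambda$. We also made no attempt to minimize the length of the key.
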